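# Meeting in the Middle: A Short Proof of the Yu–Meng Bound for Interwoven MCMC

Claude

*Autonomous unpublished manuscript*

Yu and Meng showed that interweaving two data augmentation algorithms with $L^2$ convergence rates $r_1$ and $r_2$ gives a rate of at most $\mathcal R_{1,2}\sqrt{r_1r_2}$, where $\mathcal R_{1,2}$ is the posterior maximal correlation of the two augmentations. This note proves their theorem in full generality from the definitions and one covariance identity, with no auxiliary theorem on maximal correlation. The same identity and an elementary splitting step give their version for augmentations that share a common part. The splitting step also shows that the minimal speed of a component-wise sampler is at least the Gibbs sampler's minimal speed times the product of the componentwise speeds. This last result assumes that the intermediate parameter values form a Markov chain, and it measures each componentwise speed conditionally on the other components. Under these conditions it answers a question of Yu and Meng. A normal example shows that the Markov assumption cannot be dropped.

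**Key Words:** Conditional expectation; Data augmentation; Geometric rate; Interweaving; Maximal correlation; Sandwich algorithm.

## 1. MEETING IN THE MIDDLE IS QUICKER THAN WALKING THE CHAIN

The data augmentation (DA) algorithm of Tanner and Wong (1987) explores a posterior distribution by moving between a parameter and a latent variable. Its speed depends on the latent variable chosen, as Liu, Wong, and Kong (1994) made precise. Yu and Meng (2011) proposed passing through two latent variables in every iteration. Their Theorem 1 explains why this can succeed even when both DA algorithms are slow: it is enough that the two latent variables be weakly dependent a posteriori.

The route laid out in their article follows the chain link by link, and it draws on three results:

1. The norm of a transition operator is the maximal correlation between successive draws.
2. Maximal correlation is submultiplicative along a Markov chain (Yu 2008).
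3. The rate of a DA algorithm is a squared maximal correlation (Liu, Wong, and Kong 1994).

For their Theorems 2 and 3, Yu and Meng extend the second result to an inequality among four $\sigma$-algebras, their Lemma 1.

A second route treats the steps as projections or conditional expectation operators (e.g., Amit 1991). Hobert and Román (2011) connected Yu and Meng's theorem to the sandwich algorithm of Hobert and Marchev (2008), whose operator is a product of three factors (Khare and Hobert 2011). To obtain the theorem this way, one identifies the norms of the factors with $\sqrt{r_1}$, $\mathcal R_{1,2}$, and $\sqrt{r_2}$.

The proof given here starts from both ends of an iteration. It averages a function of the old draw given the first latent variable, and a function of the new draw given the second. The *definition* of $\mathcal R_{1,2}$ then applies to the two averages, and none of the three results above is needed. The idea extends the autocovariance formula of Liu, Wong, and Kong (1994) to two augmentations, and it can be viewed as the bilinear form of the operator argument. For Theorem 1 alone the saving is modest, because the earlier routes are short once their ingredients are granted. It is larger for Theorems 2 and 3, where a two-line splitting step, adapted from Rozenman and Vadhan (2005), replaces Yu and Meng's Lemma 1 and gives stronger conclusions.

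Section 2 states and proves the main theorem. Section 3 treats common parts and component-wise updates, with theorems numbered to match their counterparts in Yu and Meng (2011). Section 4 discusses limitations. The Appendix contains the component-wise proof and the example.

## 2. STATING AND PROVING THE BOUND

### 2.1 THE SAMPLERS AND THEIR RATES

Let $\theta$ be the parameter and let $Y_1,Y_2$ be two augmentations. All distributions are derived from the joint posterior of $(\theta,Y_1,Y_2)$, and the observed data are omitted from the notation. The joint posterior may be degenerate; for example, $Y_2$ may be a function of $(\theta,Y_1)$. The marginal distribution of $\theta$ is denoted by $\pi$.

The $i$th DA algorithm draws $Y_i$ given $\theta$ and then a new $\theta$ given $Y_i$. The global interweaving strategy (GIS) makes the three draws

$$[Y_1\mid\theta^{(t)}]\longrightarrow[Y_2\mid Y_1]\longrightarrow[\theta^{(t+1)}\mid Y_2].$$

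Carrying out the middle draw through an intermediate value of $\theta$ does not change this transition.

For real square-integrable random variables, write $\langle U,V\rangle=\mathrm E[UV]$ and $\|U\|^2=\langle U,U\rangle$. The conditional expectations $E_\theta=\mathrm E[\,\cdot\mid\theta]$ and $E_i=\mathrm E[\,\cdot\mid Y_i]$ are orthogonal projections, and they preserve means. Let $H=L_0^2(\pi)$ be the space of square-integrable functions of $\theta$ with mean zero. The transition operators of GIS and of the DA algorithms act on $H$ by

$$\mathbf F=E_\theta E_1E_2,\qquad \mathbf F_i=E_\theta E_i .$$

As in Yu and Meng (2011, Section 5.1), the geometric rates are the spectral radii

$$r_{1\&2}=\lim_{t\to\infty}\|\mathbf F^t\|^{1/t}\le\|\mathbf F\|,\qquad r_i=\lim_{t\to\infty}\|\mathbf F_i^t\|^{1/t}.$$

The maximal correlation $\mathcal R(A,B)$ is the supremum of the correlations between a function of $A$ and a function of $B$. It is taken to be zero if no such correlation is defined. Thus, by definition,

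$$|\langle U,V\rangle|\le\mathcal R(A,B)\,\|U\|\,\|V\| \tag{2.1}$$

for square-integrable, mean-zero functions $U$ of $A$ and $V$ of $B$. Put $\mathcal R_{1,2}=\mathcal R(Y_1,Y_2)$.

### 2.2 THE MAIN THEOREM

**Theorem 1** (Yu and Meng 2011). *For any two augmentations having a joint posterior distribution with $\theta$,*

$$r_{1\&2}\le\|\mathbf F\|\le\mathcal R_{1,2}\sqrt{r_1r_2}. \tag{2.2}$$

Either or both of $r_1,r_2$ may equal 1. The theorem assumes no densities, no one-to-one map between the augmentations, and no reversibility of GIS.

For a simple illustration, take $Y_{obs}\mid(Y_1,\theta)\sim N(Y_1,1)$ and $Y_1\mid\theta\sim N(\theta,\tau^2)$, with a flat prior on $\theta$, and let $Y_2=Y_1-\theta$. The posterior density of $(Y_1,Y_2)$ factors into an $N(Y_{obs},1)$ density and an $N(0,\tau^2)$ density. Hence $\mathcal R_{1,2}=0$, and (2.2) recovers Yu and Meng's observation that GIS gives independent draws in this model.

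### 2.3 WHY DOES IT HOLD?

*Proof of Theorem 1.* Let $f,g\in H$. Since $E_\theta f=f$ and conditional expectations are orthogonal projections,

$$\langle f,\mathbf Fg\rangle=\langle E_1f,E_2g\rangle,\qquad \langle f,\mathbf F_ig\rangle=\langle E_if,E_ig\rangle. \tag{2.3}$$

The second formula, which is the first with both augmentations equal to $Y_i$, shows that $\mathbf F_i$ is self-adjoint. Hence $\|\mathbf F_i\|=r_i$, and

$$\|E_if\|^2=\langle f,\mathbf F_if\rangle\le r_i\|f\|^2. \tag{2.4}$$

Now $E_1f$ and $E_2g$ are mean-zero functions of $Y_1$ and $Y_2$, so (2.1) gives

$$|\langle f,\mathbf Fg\rangle|\le\mathcal R_{1,2}\,\|E_1f\|\,\|E_2g\|\le\mathcal R_{1,2}\sqrt{r_1r_2}\,\|f\|\,\|g\|.$$

Taking $f=\mathbf Fg$ proves (2.2). $\square$

The proof uses the standard fact that a self-adjoint operator $T$ has norm equal to its spectral radius. For completeness, $\|Tf\|^2=\langle f,T^2f\rangle$ gives $\|T^2\|=\|T\|^2$. Repeating this gives $\|T^t\|^{1/t}=\|T\|$ for $t=2,4,8,\ldots$.

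## 3. ROBUSTNESS BY SPLITTING

### 3.1 RESIDUALS AND THE SPLITTING STEP

If some nonconstant function of $Y_1$ is also a function of $Y_2$, then $\mathcal R_{1,2}=1$. Yu and Meng handle this case by removing the common part first.

For a $\sigma$-algebra $\mathcal N$, write $E_0=\mathrm E[\,\cdot\mid\mathcal N]$ and let $U^\circ=U-E_0U$ be the residual. The maximal partial correlation $\mathcal R_{\mathcal N}(A,B)\in[0,1]$ is defined like $\mathcal R(A,B)$, with each function replaced by its residual. Thus

$$|\langle U^\circ,V^\circ\rangle|\le\mathcal R_{\mathcal N}(A,B)\,\|U^\circ\|\,\|V^\circ\| \tag{3.1}$$

for square-integrable functions $U$ of $A$ and $V$ of $B$. By orthogonality,

$$\langle U,V\rangle=\langle E_0U,E_0V\rangle+\langle U^\circ,V^\circ\rangle. \tag{3.2}$$

**Splitting Lemma.** *Let $U,V$ be square-integrable, let $b$ be real, and let $c\ge0$. If*

$$|b-\langle E_0U,E_0V\rangle|\le c\,\|U^\circ\|\,\|V^\circ\|,$$

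*then*

$$|b-(1-c)\langle E_0U,E_0V\rangle|\le c\,\|U\|\,\|V\|.$$

*Proof.* The left side of the conclusion is at most $c\,(\|E_0U\|\|E_0V\|+\|U^\circ\|\|V^\circ\|)$. Apply the Cauchy–Schwarz inequality in $\mathbb R^2$ and then (3.2). $\square$

The lemma is a conditional form of Rozenman and Vadhan's (2005) device of writing a random walk as a convex combination of perfect mixing and an operator of norm at most one. Reingold, Trevisan, and Vadhan (2006) used the same device for the zig-zag product of graphs.

### 3.2 AUGMENTATIONS WITH A COMMON PART

Let $\mathbf F_0=E_\theta E_0$, acting on $H$. This is the DA operator that uses only $\mathcal N$ as the augmentation.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal N$ be any $\sigma$-algebra contained, up to null sets, in both $\sigma(Y_1)$ and $\sigma(Y_2)$. Put*

$$a_i=\mathcal R_{\mathcal N}(\theta,Y_i),\qquad \rho=\mathcal R_{\mathcal N}(Y_1,Y_2),\qquad c=a_1\rho\, a_2 .$$

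*Then*

$$\|\mathbf F-(1-c)\mathbf F_0\|\le c, \tag{3.3}$$

*and consequently*

$$r_{1\&2}\le\|\mathbf F\|\le\mathcal R^2(\theta,\mathcal N)+\{1-\mathcal R^2(\theta,\mathcal N)\}\,c. \tag{3.4}$$

With $\mathcal N=\sigma(Y_1)\cap\sigma(Y_2)$, inequality (3.4) is Yu and Meng's Theorem 2. Inequality (3.3) accounts for its form: $\mathbf F$ is a mixture of $\mathbf F_0$, with weight $1-c$, and an operator of norm at most one. It also places the result among the spectral gap decompositions of Madras and Randall (2002) and Qin (2025).

*Proof.* Let $f,g\in H$, and set $u=(E_1f)^\circ$ and $v=(E_2g)^\circ$. Since $E_0E_i=E_iE_0=E_0$, we also have $u=E_1(f^\circ)$. By (3.1),

$$\|u\|^2=\langle f^\circ,u\rangle\le a_1\|f^\circ\|\,\|u\|.$$

Thus $\|u\|\le a_1\|f^\circ\|$, and likewise $\|v\|\le a_2\|g^\circ\|$. Now (2.3), (3.2), and (3.1) give

$$|\langle f,\mathbf Fg\rangle-\langle E_0f,E_0g\rangle|=|\langle u,v\rangle|\le\rho\,\|u\|\,\|v\|\le c\,\|f^\circ\|\,\|g^\circ\|. \tag{3.5}$$

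Because $\langle E_0f,E_0g\rangle=\langle f,\mathbf F_0g\rangle$, the Splitting Lemma with $(U,V)=(f,g)$ yields (3.3).

Finally, (2.1) gives $\|E_0f\|^2=\langle f,E_0f\rangle\le\mathcal R(\theta,\mathcal N)\|f\|\|E_0f\|$, so $\|\mathbf F_0\|\le\mathcal R^2(\theta,\mathcal N)$. Hence $\|\mathbf F\|\le(1-c)\mathcal R^2(\theta,\mathcal N)+c$, which is (3.4). $\square$

One can also stop at $\rho\|u\|\|v\|$ in (3.5) and apply the lemma to $(U,V)=(E_1f,E_2g)$. Together with (2.4), this gives

$$\|\mathbf F\|\le(1-\rho)\|\mathbf F_0\|+\rho\sqrt{r_1r_2}. \tag{3.6}$$

This bound is never worse than (2.2). The two coincide when $\mathcal N$ is trivial. Otherwise $\mathcal R_{1,2}=1$, and $\|\mathbf F_0\|\le\sqrt{r_1r_2}$ because $\|E_0f\|\le\|E_if\|$ for $i=1,2$.

### 3.3 UPDATING ONE COMPONENT AT A TIME

Now let $\theta=(\theta_1,\ldots,\theta_J)$. Describe one sweep of a stationary component-wise sampler by its successive parameter values $X_0,\ldots,X_J$. Each $X_j$ has distribution $\pi$, and $X_j$ agrees with $X_{j-1}$ outside the $j$th component. Let $\mathcal N_j$ be the $\sigma$-algebra generated by these $J-1$ shared components. Define operators on $H$ by

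$$(\mathbf Kg)(X_0)=\mathrm E[g(X_J)\mid X_0],\qquad P_jg=\mathrm E[g(\theta)\mid\theta_{\ne j}].$$

The minimal speeds of the sweep, of the Gibbs sampler for $\pi$ in the same order, and of the $j$th update are, respectively,

$$\mathcal S=1-\|\mathbf K\|,\qquad \mathcal S_G=1-\|P_1\cdots P_J\|,\qquad \mathcal S_j=1-\mathcal R_{\mathcal N_j}(X_{j-1},X_j).$$

Yu and Meng use $\sigma(X_{j-1})\cap\sigma(X_j)$ in place of $\mathcal N_j$. The two agree up to null sets when, for example, $(X_0,X_J)$ has an everywhere positive Lebesgue density.

**Theorem 3.** *With these definitions, suppose that $X_0,X_1,\ldots,X_J$ is a Markov chain. Then*

$$\mathcal S\ge\Big(\prod_{j=1}^J\mathcal S_j\Big)\mathcal S_G. \tag{3.7}$$

The proof, in Appendix A.1, splits each update and multiplies out. Yu and Meng's Theorem 3 has a lower bound $\tilde{\mathcal S}_G$ in place of $\mathcal S_G$, the two being equal for $J=2$. Their Section 6 asks whether $\mathcal S_G$ itself can be used. Theorem 3 shows that it can, under the stated hypothesis and with the above choice of $\mathcal N_j$.

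The Markov hypothesis is the conditional independence condition that Yu and Meng give at the end of their Section 5.2. Their component-wise interweaving strategy (CIS) satisfies it if the missing data are redrawn, given the current parameter, before each component is updated. It can fail if the missing data are carried from one component to the next, as in their Section 2.5. Appendix A.2 shows that both (3.7) and their inequality can then fail as well.

## 4. LIMITATIONS AND OPEN PROBLEMS

Shorter proofs do not make maximal correlations easier to compute. Moreover, every bound above controls an operator norm, which can exceed the spectral radius when the chain is not reversible. Yu and Meng's Theorem 4, which identifies interweaving with parameter expansion under group assumptions, is a different kind of statement and is not treated here.

The product in (3.7) can be exponentially small in $J$. For reversible component updates, Kwon, Jones, and Qin (2026) compare a sweep with the *random-scan* Gibbs sampler and lose only a polynomial factor, so their bound can be much better for large $J$. Qin (2025) gives a related comparison for two components. It would be useful to have a counterpart of (3.7) for CIS when the missing data are carried between components. By Appendix A.2, a nontrivial bound of this kind cannot simply keep the form (3.7).

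## APPENDIX: AUXILIARY MATERIAL FOR SECTION 3.3

### A.1 PROOF OF THEOREM 3

Define $\mathbf K_j$ on $H$ by $(\mathbf K_jg)(X_{j-1})=\mathrm E[g(X_j)\mid X_{j-1}]$. The Markov property gives $\mathbf K=\mathbf K_1\cdots\mathbf K_J$.

For $f,g\in H$, take $U=f(X_{j-1})$, $V=g(X_j)$, and $\mathcal N=\mathcal N_j$. Both states have distribution $\pi$, so $E_0U$ and $E_0V$ are $P_jf$ and $P_jg$ evaluated at the shared components. Therefore

$$\langle U,V\rangle=\langle f,\mathbf K_jg\rangle,\qquad \langle E_0U,E_0V\rangle=\langle f,P_jg\rangle.$$

By (3.1) and (3.2), the Splitting Lemma applies with $b=\langle U,V\rangle$ and $c=1-\mathcal S_j$. It gives

$$\mathbf K_j=\mathcal S_jP_j+D_j,\qquad \|D_j\|\le1-\mathcal S_j.$$

Put $s=\prod_j\mathcal S_j$ and expand $\mathbf K_1\cdots\mathbf K_J$. One term is $sP_1\cdots P_J$. Since $\|P_j\|\le1$, the norms of the other terms sum to at most

$$\prod_j\{\mathcal S_j+(1-\mathcal S_j)\}-s=1-s.$$

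Hence $\|\mathbf K\|\le s(1-\mathcal S_G)+1-s=1-s\,\mathcal S_G$. $\square$

### A.2 THE MARKOV HYPOTHESIS CANNOT BE DROPPED

Let $\theta_1,\theta_2,Z$ be independent $N(0,1)$ variables under the posterior. Take the common augmentation to be $Y=\theta_1+Z$. For the two components, take the partner augmentations

$$\tilde Y_1=Y-\theta_1,\qquad \tilde Y_2=Y-\theta_1+\theta_2.$$

One sweep of CIS, as defined in Yu and Meng (2011, Section 2.5), moves $(\theta_1,\theta_2)$ to $(\theta_1',\theta_2')$ as follows.

1. Draw $Y\sim N(\theta_1,1)$.
2. Draw $\theta_1^*\sim N(Y/2,1/2)$ and set $\tilde Y_1=Y-\theta_1^*$. Draw $\theta_1'\sim N(0,1)$ and set $Y'=\tilde Y_1+\theta_1'$.
3. Draw $\theta_2^*\sim N(0,1)$ and set $\tilde Y_2=Y'-\theta_1'+\theta_2^*=\tilde Y_1+\theta_2^*$. Draw $\theta_2'\sim N(\tilde Y_2/2,1/2)$.

Combining the steps at stationarity gives

$$\theta_2'=\tfrac14\theta_1+\tfrac{\sqrt{15}}4W,$$

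where $\theta_1,\theta_2,\theta_1',W$ are independent $N(0,1)$ variables. The vector $(\theta_1,\theta_2,\theta_1',\theta_2')$ has a positive density, so the two definitions of $\mathcal S_j$ agree.

Given $\theta_2$, the variables $\theta_1$ and $\theta_1'$ are independent. Given $\theta_1'$, the variables $\theta_2$ and $\theta_2'$ are independent. Thus $\mathcal S_1=\mathcal S_2=1$. Since $\pi$ is a product distribution, $\tilde{\mathcal S}_G=\mathcal S_G=1$ as well, and the right side of (3.7) equals 1. However, $\operatorname{corr}(\theta_1,\theta_2')=1/4$, so $\|\mathbf K\|\ge1/4$ and $\mathcal S\le3/4$.

## REFERENCES

Amit, Y. (1991), "On Rates of Convergence of Stochastic Relaxation for Gaussian and Non-Gaussian Distributions," *Journal of Multivariate Analysis*, 38, 82–99.

Hobert, J. P., and Marchev, D. (2008), "A Theoretical Comparison of the Data Augmentation, Marginal Augmentation and PX-DA Algorithms," *The Annals of Statistics*, 36, 532–554.

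Hobert, J. P., and Román, J. C. (2011), Comment on "To Center or Not to Center," by Y. Yu and X.-L. Meng, *Journal of Computational and Graphical Statistics*, 20, 571–580.

Khare, K., and Hobert, J. P. (2011), "A Spectral Analytic Comparison of Trace-Class Data Augmentation Algorithms and Their Sandwich Variants," *The Annals of Statistics*, 39, 2585–2606.

Kwon, Y., Jones, G., and Qin, Q. (2026), "Solidarity of Spectral Gaps for Component-Wise Markov Chains," arXiv:2604.23229.

Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler With Applications to Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

Madras, N., and Randall, D. (2002), "Markov Chain Decomposition for Convergence Rate Analysis," *The Annals of Applied Probability*, 12, 581–606.

Qin, Q. (2025), "On Spectral Gap Decomposition for Markov Chains," arXiv:2504.01247.

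Reingold, O., Trevisan, L., and Vadhan, S. (2006), "Pseudorandom Walks on Regular Digraphs and the RL vs. L Problem," in *Proceedings of the 38th Annual ACM Symposium on Theory of Computing*, pp. 457–466.

Rozenman, E., and Vadhan, S. (2005), "Derandomized Squaring of Graphs," in *Proceedings of RANDOM 2005*, Lecture Notes in Computer Science, Vol. 3624, Springer, pp. 436–447.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation," *Journal of the American Statistical Association*, 82, 528–540.

Yu, Y. (2008), "On the Maximal Correlation Coefficient," *Statistics & Probability Letters*, 78, 1072–1075.

Yu, Y., and Meng, X.-L. (2011), "To Center or Not to Center: That Is Not the Question—An Ancillarity–Sufficiency Interweaving Strategy (ASIS) for Boosting MCMC Efficiency," *Journal of Computational and Graphical Statistics*, 20, 531–570.
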